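# A Short Proof of the Nonsingularity Criterion for Quasi-Variational Inequalities with Linear Constraints and Variable Right-Hand Side

Claude

*Autonomous unpublished manuscript*

## Abstract

Interior point methods for quasi-variational inequalities need a certain Jacobian to be nonsingular for positive multipliers and slacks. For linear constraints with variable right-hand side, Dreves and Sagratella showed that, at a given point, this holds for all positive multipliers and slacks exactly when certain determinants are not all zero and no two of them have opposite signs. We give a short, self-contained proof of this theorem under the same assumptions. The determinants are the values of one polynomial at boundary points of the positive orthant. Sufficiency then follows from linearity of the determinant in each row, and necessity from the intermediate value theorem on a segment. No cofactor signs, estimates or limits are needed.

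**Keywords** Quasi-variational inequality · Nonsingularity · Determinant sign condition · Interior point method

**Mathematics Subject Classification** 90C33 · 65K10 · 15A15

## 1 Introduction

This note concerns quasi-variational inequalities (QVIs), that is, variational inequalities whose feasible set moves with the unknown. With multipliers $\lambda$ and slacks $w$, their Karush–Kuhn–Tucker (KKT) conditions become a smooth equation $H(x,\lambda,w)=0$ with $\lambda,w\ge 0$. An interior point method solves linear systems with the Jacobian $JH$, so one wants this matrix to be nonsingular whenever $\lambda,w>0$.

Sufficient conditions were given by Facchinei, Kanzow and Sagratella [1] and, for linear generalized Nash equilibrium problems, by Dreves and Sudermann-Merx [2]. For linear constraints with variable right-hand side, Dreves and Sagratella [3, Theorem 4.1] found a condition that is also necessary, in terms of the signs of $2^m$ determinants $d_J$, where $m$ is the number of constraints. Their proof expands $\det JH$ while tracking cofactor signs. It then builds a curve of multipliers and slacks from two determinants of opposite sign, and estimates the dominant terms at both ends of the curve.

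Criteria of this type have a longer history. They occur for the $W_0$ pairs of matrices in circuit theory, see Willson [4], and for the $W_0$ property of Sznajder and Gowda [5]. A version for polynomials is given by Müller et al. [6, Lemma 2.12]: a nonzero real homogeneous polynomial of degree at most one in each variable has a positive zero if and only if it has coefficients of both signs. Together with the expansion from [3], this lemma gives the shortest earlier route to the theorem that we know.

Our proof uses none of these results. We eliminate the slack block without dividing by $\lambda$ or $w$, and evaluate the reduced determinant at points where $\lambda$ and $w$ are complementary $0$–$1$ vectors. Its values there are exactly the $d_J$. This one evaluation supplies the coefficients of the expansion and replaces the whole analysis of dominant terms.

The ingredients are classical. Slack elimination is standard, and appears with a division in [1] and [3, Proposition 4.1]. Testing a multi-affine determinant at the vertices of a cube is familiar from the theory of $P$ matrices, where the cube is closed and the signs are strict; see [7, 8] and the exposition in [9, Sect. 4]. Our contribution is only the resulting short proof.

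Section 2 fixes the setting and the assumptions. In Sect. 3, Theorem 3.1 is the criterion, Corollary 3.1 locates a singular Jacobian when the criterion fails, and Example 3.1 illustrates this. Two remarks compare the proof with the earlier ones. Section 4 concludes.

## 2 Problem Definition and Assumptions

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ and $g:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}^m$ be continuously differentiable, and put $K(x):=\{y\in\mathbb{R}^n: g(y,x)\le 0\}$. The QVI asks for $x\in K(x)$ with
$$
F(x)^\top (y-x)\ge 0\qquad \forall y\in K(x).
$$
We keep the labels that the two assumptions have in [3]. The first describes linear constraints with variable right-hand side.

**(A4)** $g(y,x)=Ay+c(x)$ for some $A\in\mathbb{R}^{m\times n}$ and $c:\mathbb{R}^n\to\mathbb{R}^m$.

Under (A4), write $\nabla_y g=A^\top$ and $h(x):=g(x,x)$. The KKT conditions are
$$
H(x,\lambda,w):=\begin{pmatrix}F(x)+\nabla_y g\,\lambda\\ h(x)+w\\ \operatorname{diag}(\lambda)\,w\end{pmatrix}=0,\qquad \lambda,w\ge 0,
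$$
and the Jacobian of $H$ is
$$
JH(x,\lambda,w)=\begin{pmatrix}J_xF(x)&\nabla_y g&0\\ Jh(x)&0&I\\ 0&\operatorname{diag}(w)&\operatorname{diag}(\lambda)\end{pmatrix}.
$$

We denote by $\mathbb{R}^m_{++}$ the set of vectors with positive components, and by $e\in\mathbb{R}^m$ the vector of ones. For $J\subseteq\{1,\dots,m\}$, let $J^c$ be its complement and $e_J\in\{0,1\}^m$ its indicator vector. The subscripts $J\bullet$ and $\bullet J$ select the rows and the columns indexed by $J$, respectively. For a fixed $x$, set
$$
d_J:=\det\begin{pmatrix}J_xF(x)&\nabla_y g_{\bullet J}\\ -Jh_{J\bullet}(x)&0\end{pmatrix},\tag{1}
$$
so that $d_\emptyset=\det J_xF(x)$. The second assumption is the sign condition.

**(A5)** At least one $d_J$ is nonzero, and the $d_J$, $J\subseteq\{1,\dots,m\}$, are all nonnegative or all nonpositive.

No rank condition is imposed on $J_xF(x)$, $A$ or $Jh(x)$.

## 3 Nonsingularity Results for QVIs

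The following is the main theorem of Dreves and Sagratella [3, Theorem 4.1].

**Theorem 3.1** *Assume (A4) and fix $x\in\mathbb{R}^n$. Condition (A5) is necessary and sufficient for $JH(x,\lambda,w)$ to be nonsingular for all $\lambda,w\in\mathbb{R}^m_{++}$.*

**Proof** For arbitrary $\lambda,w\in\mathbb{R}^m$, let
$$
N(\lambda,w):=\begin{pmatrix}J_xF(x)&\nabla_y g\\ -\operatorname{diag}(\lambda)\,Jh(x)&\operatorname{diag}(w)\end{pmatrix},\qquad p(\lambda,w):=\det N(\lambda,w).
$$
A vector $(u,v,z)$ lies in the kernel of $JH(x,\lambda,w)$ if and only if $z=-Jh(x)u$ and $(u,v)$ lies in the kernel of $N(\lambda,w)$. So $JH(x,\lambda,w)$ is singular exactly when $p(\lambda,w)=0$.

In $N(e_J,e_{J^c})$, each row $n+i$ with $i\notin J$ has a one on the diagonal and zeros elsewhere. Deleting these rows and the columns with the same numbers preserves the determinant and leaves the matrix in (1). Hence
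$$
p(e_J,e_{J^c})=d_J.\tag{2}
$$
In general, row $n+i$ of $N(\lambda,w)$ is $\lambda_i\,(-Jh_{i\bullet}(x),\,0)+w_i\,(0,\,I_{i\bullet})$. Linearity of the determinant in these rows and (2) give
$$
p(\lambda,w)=\sum_{J\subseteq\{1,\dots,m\}} d_J\prod_{i\in J}\lambda_i\prod_{i\notin J}w_i.\tag{3}
$$

If (A5) holds, then (3) shows that $p(\lambda,w)\neq 0$ for all $\lambda,w\in\mathbb{R}^m_{++}$.

Conversely, suppose that $p(\lambda,w)\ne0$ for all $\lambda,w\in\mathbb{R}^m_{++}$. Then $p(e,e)=\sum_J d_J\neq 0$, so some $d_J$ is nonzero. If any $d_J$ had the sign opposite to that of $p(e,e)$, then by (2) and the intermediate value theorem, $p$ would vanish somewhere on the open segment from $(e_J,e_{J^c})$ to $(e,e)$. This is impossible, because all points of that segment have positive components. Thus (A5) holds. $\square$

The proof also shows where to find a singular Jacobian.

**Corollary 3.1** *Assume (A4), and let (A5) fail at $x\in\mathbb{R}^n$. Put $S:=\sum_J d_J$.*

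*(a) If $S=0$, then $JH(x,e,e)$ is singular.*

*(b) If $S\ne0$, then $S\,d_J<0$ for some $J$. For each such $J$ there is $s\in(0,1)$ for which $JH(x,\ e_J+s\,e_{J^c},\ e_{J^c}+s\,e_J)$ is singular.*

**Proof** By (3), $S=p(e,e)$, which gives (a). If $S\ne0$, the $d_J$ are not all zero, so the failure of (A5) means that both signs occur. The polynomial $s\mapsto p(e_J+s\,e_{J^c},\,e_{J^c}+s\,e_J)$ equals $d_J$ at $s=0$ and $S$ at $s=1$. It therefore has a zero in $(0,1)$ whenever $S\,d_J<0$. $\square$

**Example 3.1** Let $n=1$, $m=2$, $F(x)=-1$ and $g(y,x)=(y-1,\ y-5x-1)^\top$. Then $J_xF=0$, $\nabla_y g=(1,\ 1)$ and $Jh=(1,\ -4)^\top$, so
$$
d_\emptyset=0,\qquad d_{\{1\}}=1,\qquad d_{\{2\}}=-4,\qquad d_{\{1,2\}}=0.
$$
Here $p(\lambda,w)=\lambda_1w_2-4\lambda_2w_1$ and $S=-3$. For $J=\{1\}$, the segment is $\lambda=(1,s)$, $w=(s,1)$, and on it $p=1-4s^2$. Hence $JH$ is singular at $s=\tfrac12$, with kernel vector $(1,2,-2,-1,4)^\top$.

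**Remark 3.1** The proof in [3] contains the following steps, none of which is needed above.

- A cofactor expansion in two block directions produces the signs $(-1)^{|J^c|}$ and $(-1)^{|J|}$, which must be combined. In (2), the deleted ones lie on the diagonal, so no sign arises.
- A curve $(\lambda(z),w(z))$ is defined by four cases for each vector. It depends on two index sets, on $2^m$, and on the smallest and largest nonzero $|d_J|$. We use one index set and a straight segment.
- The competing terms in the leading coefficient are counted and estimated, and the limits $z\to\infty$ and $z\to0$ are taken. We read off the exact values at the two ends of the segment.

The route through [6, Lemma 2.12] shortens the last two steps but keeps the first. To prove that lemma, one must still show that each monomial determines the sign of the polynomial at some positive point. Identity (2), which is needed for the expansion in any case, makes this separate argument unnecessary.

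**Remark 3.2** By (2), condition (A5) says that the pair $N(e,0)^\top$, $N(0,e)^\top$ has the column $W_0$ property of [5]. Theorem 3.1 is therefore an instance of the $W_0$ theory of [4, 5]. We have not been able to consult the proofs in those two papers, and we claim no priority for the vertex argument in that abstract setting. Deriving the theorem from them in this way already requires our proof up to (2). The rest of our proof replaces the citation by one use of multilinearity and one use of the intermediate value theorem.

## 4 Conclusions

For QVIs with linear constraints and variable right-hand side, we proved the nonsingularity criterion of Dreves and Sagratella in full, using only elementary properties of determinants and the intermediate value theorem. The numbers $d_J$ are both the coefficients of the reduced determinant and its values at complementary $0$–$1$ points. The first fact gives sufficiency and the second gives necessity. When the criterion fails, a singular Jacobian occurs with all multipliers and slacks in $\{s,1\}$ for a single $s\in(0,1]$.
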